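\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\gnep}{GNEP}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dist}{dist}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\nn{\mathbb{N}}
\def\D{\mathcal{D}}
\def\G{\mathcal{G}}
\newcommand{\tos}{\rightrightarrows}

\begin{document}

\title{Almost Sure Stability of Nash Equilibria in Concave Games on Networks:
a Cycle Criterion and a Smoothness Threshold}
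\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the data of a game converge continuously, limits of Nash equilibria are
equilibria, but the approximations may miss some equilibria of the limit game.
We determine when a random perturbation of the payoffs removes this
instability. We consider concave games with compact convex finite-dimensional
strategy sets and continuous marginal payoffs, played on a fixed directed
network. Perturbations are additive, and are also concave with continuous
marginal payoffs. Some random perturbation makes every such game almost surely
stable if and only if each strongly connected component with a cycle has a
player with a one-dimensional strategy who lies on all of its cycles. In that
case an arbitrarily small quadratic perturbation suffices. Otherwise, for every
random perturbation and every $\varepsilon>0$, some game has after
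perturbation, with probability at least $1-\varepsilon$, an isolated
equilibrium that is missed by a fixed approximating sequence. If the
perturbation has Lipschitz marginal payoffs, this game can be taken of class
$C^{1,\beta}$ for all $\beta<1$, whereas $C^{1,1}$ games can be stabilized on
every network. In particular, when all players interact, stabilization is
possible exactly for one player, or for two players one of whom has a
one-dimensional strategy. We also give a version of the positive result for
generalized Nash equilibrium problems with strictly quasiconcave payoffs.
\end{abstract}

\section{Introduction}\label{sec:1}

Berge's maximum theorem~\cite{Be63} makes solution mappings upper
semicontinuous, but not lower semicontinuous. The approximation theory of games
inherits this asymmetry. Cotrina, Fierro and L\'opez~\cite{CFL26} derived from
a sequential form of Berge's theorem that limits of generalized Nash equilibria
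are equilibria when the data converge continuously; see
also~\cite{GP09,MR99,MS08}. They then asked whether every equilibrium of the
limit game arises in this way, and observed that an example of Morgan and
Raucci~\cite{MR99} gives a negative answer. We call a game \emph{stable} if the
answer is positive for every approximating sequence. For such a game,
sufficiently accurate data reveal all the equilibria.

Since payoffs are never known exactly, what matters is whether instability is
exceptional. In the sense of Baire category it is. Following Fort~\cite{Fo50}
and Wu and Jiang~\cite{WJ62}, Yu~\cite{Yu99} and
Carbonell-Nicolau~\cite{CN10} proved that all equilibria are essential for a
residual set of games in various complete metric spaces. These results need no
smoothness and hold for any number of players. However, category gives no
information about probabilities.

Probabilistic statements of this kind go back to Debreu~\cite{De70} and
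Harsanyi~\cite{Ha73}, and rest on Sard's theorem; see~\cite{RBS14} for generic
nondegeneracy in smooth games. Rader~\cite{Ra73} and Shannon~\cite{Sh94,Sh06}
extended the method to nonsmooth equations, including Lipschitz ones. It needs
maps that are differentiable almost everywhere and send null sets to null sets,
and both properties fail for H\"older maps. This leaves the following question.
Is there a random perturbation $\omega$, possibly with infinitely many
parameters, such that $\theta+\omega$ is almost surely stable for every concave
game $\theta$? This is the notion of ``almost every'' behind Haar null sets and
prevalence~\cite{AZ01,Ch72,HSY92}.

We answer this question for concave games with continuous marginal payoffs and
finite-dimensional compact convex strategy sets, on every interaction network.
The answer depends on a combinatorial property that we call the \emph{hub
condition}: every strongly connected component with a cycle has a player with a
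one-dimensional strategy who lies on all of its cycles.
\begin{itemize}
\item If the hub condition holds, then a quadratic perturbation with two random
parameters for each such component makes every game almost surely stable
(Theorem~\ref{th:pos}).
\item If it fails, then no random concave perturbation with continuous marginal
payoffs has this property, and the probability of instability can be made
arbitrarily close to one (Theorem~\ref{th:neg}). This already happens for three
mutually interacting players with one-dimensional strategies.
\item The same dichotomy holds if games and perturbations are both required to
be of class $C^{1,\beta}$ for all $\beta<\alpha$, where $0<\alpha\le1$ is fixed
(Corollary~\ref{cor:main}). It disappears in the class $C^{1,1}$.
\end{itemize}

The $C^{1,1}$ case is an application of the method of~\cite{Ra73,Sh94}, which
we include for comparison. Two other ingredients have precedents. The reduction
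of a network to a set of vertices that meets all cycles is a standard device;
see~\cite{FMKS13}. Maps built from nested plateaus, which send a Cantor set
onto a set of positive measure, appear in the work of Kaufman~\cite{Ka79} and
of Mal\'y and Martio~\cite{MM95}, who follow Cesari. In a game, the two
components of such a map belong to different players, whose observations are
displaced by the noise. We construct components that work for most
displacements, and we show how to make an arbitrary continuous noise act like a
displacement. To our knowledge, neither direction of the criterion was known.

Section~\ref{sec:2} contains the definitions and two facts about networks. The
criterion is proved in Section~\ref{sec:3}. Section~\ref{sec:4} treats
generalized Nash equilibrium problems and some common networks, and
Section~\ref{sec:5} concludes.

\section{Notation and preliminaries}\label{sec:2}

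We write $|\cdot|$ for the maximum norm, $\|\cdot\|$ for the Euclidean norm,
and $\Pi_A$ for the Euclidean projection onto a closed convex set $A$.
Distances refer to the maximum norm, and ``measure'' means Lebesgue measure.
Limits of sets are taken in the sense of Painlev\'e--Kuratowski. For functions
and for multifunctions, $f^k\stackrel{c}{\to}f$ means that $f^k(x^k)\to f(x)$
whenever $x^k\to x$; see~\cite{RW09}.

Let $N$ be a finite nonempty set of players. Player $\nu$ has a compact convex
strategy set $K_\nu\subset\R^{n_\nu}$ with nonempty interior, where
$n_\nu\ge1$, and is called \emph{scalar} if $n_\nu=1$. We set
$K=\prod_\nu K_\nu\subset\R^n$ and write $x=(x_\nu,x_{-\nu})$.

A \emph{problem} $(\theta,X)$ consists of continuous payoffs
$\theta_\nu\colon K\to\R$, quasiconcave in $x_\nu$, and of continuous
multifunctions $X_\nu\colon K_{-\nu}\tos K_\nu$ with nonempty compact convex
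values. Its best response mapping is $S=\prod_\nu S_\nu$, where
\[
S_\nu(x)=\argmax_{y\in X_\nu(x_{-\nu})}\theta_\nu(y,x_{-\nu}).
\]
By Berge's theorem, $S$ has a closed graph and nonempty convex values. Its
fixed points form the set of equilibria $\gnep(\theta,X)$. A \emph{game}
$\theta$ is a problem with $X_\nu\equiv K_\nu$.

\begin{definition}
A problem $(\theta,X)$ is \emph{stable} if
$\gnep(\theta^k,X^k)\to\gnep(\theta,X)$ for every sequence of problems with
$\theta^k_\nu\stackrel{c}{\to}\theta_\nu$ and $X^k_\nu\stackrel{c}{\to}X_\nu$
for all $\nu$.
\end{definition}

\begin{proposition}[{\cite[Theorems~3.1$(a)$ and~4.1$(a)$]{CFL26}}]\label{prop:outer}
For every such sequence, $\limsup_k\gph S^k\subset\gph S$ and
$\limsup_k\gnep(\theta^k,X^k)\subset\gnep(\theta,X)$.
\end{proposition}

Thus only the inner limit is at issue. If $S$ is single-valued, then it is
continuous, and Proposition~\ref{prop:outer} and compactness give
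\begin{equation}\label{eq:unif}
\eta_k:=\sup\{|y-S(x)|\colon x\in K,\ y\in S^k(x)\}\to0.
\end{equation}

A \emph{network} $\D$ is a directed graph on $N$ without loops. Paths and
cycles are directed, and two opposite arcs form a cycle. A problem is
\emph{played on} $\D$ if $\theta_\nu$ and $X_\nu$ depend on the strategy of a
rival $\mu$ only when $\mu\to\nu$ is an arc. Every problem is played on the
complete network.

\begin{definition}
A \emph{hub} of a strongly connected component of $\D$ is a scalar player who
lies on all cycles of that component. The \emph{hub condition} holds if every
strongly connected component that contains a cycle has a hub.
\end{definition}

Let $\G(\D)$ be the set of games played on $\D$ in which each $\theta_\nu$ is
concave in $x_\nu$ and the \emph{marginal payoffs} $\nabla_{x_\nu}\theta_\nu$
exist and are continuous on $K$. For $0<\alpha\le1$, let $\G^\alpha(\D)$ be the
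set of those games whose payoffs are of class $C^{1,\beta}$, jointly in all
variables, for every $\beta<\alpha$.

\begin{definition}
A \emph{random perturbation} is a random game $\omega$, concave in each
player's own strategy, whose marginal payoffs form a Borel random element of
$C(K,\R^n)$. A class $\mathcal C$ of games is \emph{stabilizable} if there is a
random perturbation $\omega$ with values in $\mathcal C$ such that, for every
$\theta\in\mathcal C$, the game $\theta+\omega$ is almost surely stable.
\end{definition}

We now describe the structure that appears when the hub condition fails. For
vertices $i,j$ of a directed graph, write $j\rightsquigarrow i$ if there are a
cycle through $i$ that avoids $j$ and a path from $j$ to $i$ that meets this
cycle only at $i$.

\begin{proposition}\label{prop:graph}
If no vertex of a finite strongly connected directed graph without loops lies
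on all cycles, then there are vertices $i,j$ with $i\rightsquigarrow j$ and
$j\rightsquigarrow i$.
\end{proposition}

\begin{proof}
Every vertex $j$ is avoided by some cycle. A shortest path from $j$ to that
cycle ends at a vertex $i\ne j$ with $j\rightsquigarrow i$. Hence the relation
$\rightsquigarrow$ has closed chains. Suppose that a shortest one has length at
least three. It contains distinct vertices
$k\rightsquigarrow j\rightsquigarrow i$ for which $k\rightsquigarrow i$ fails.
We show that $i\rightsquigarrow j$, which contradicts minimality.

Split $i$ into a vertex $i^+$ carrying the outgoing arcs and a vertex $i^-$
carrying the incoming arcs. There are no two paths to $i^-$, one from $k$ and
one from $i^+$, that meet only at $i^-$. By Menger's theorem, some vertex
$v\ne i^-$ meets all paths from $\{k,i^+\}$ to $i^-$. Paths from $k$ avoid
$i^+$, so $v\ne i^+$. Thus, in the original graph, $v\ne i$ lies on every
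nontrivial closed walk through $i$ and on every walk from $k$ to $i$.

Let the cycle $C_i$ and the path $P$ witness $j\rightsquigarrow i$, and let
$C_j$ and $Q$ witness $k\rightsquigarrow j$. Since $v\in C_i$, we have
$v\notin P$, and in particular $v\ne j$. Since $Q$ followed by $P$ is a walk
from $k$ to $i$, we have $v\in Q$, and so $v\notin C_j$. Let $R$ be the part of
$C_i$ from $i$ to $v$. If $R$ met $C_j$, we could follow $R$ to $C_j$, then
$C_j$ to $j$, and then $P$ to $i$. This closed walk would avoid $v$, which is
impossible. Hence $R$, followed by the part of $Q$ from $v$ to $j$, meets $C_j$
only at its end. This walk contains a path that witnesses
$i\rightsquigarrow j$.
\end{proof}

For coordinates $u,v\in\{1,\dots,n\}$, we write $u\to v$ if $\D$ has an arc
from the player who controls $u$ to the player who controls $v$.

\begin{proposition}\label{prop:linear}
Suppose that the hub condition fails. After renumbering the coordinates, there
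are linear maps $c\colon\R^n\to\R^{n-2}$ and $Y_1,Y_2\colon\R^n\to\R^2$ such
that
\begin{description}
\item[$(a)$] $c_v(s)=s_v-\sum_{u\to v}A_{vu}s_u$ for $v=3,\dots,n$, and $Y_is$
depends only on the $s_u$ with $u\to i$;
\item[$(b)$] $s\mapsto(s_1,s_2,c(s))$ is bijective, and $Y_1s=Y_2s=(s_1,s_2)$
whenever $c(s)=0$.
\end{description}
\end{proposition}

\begin{proof}
Take a component of $\D$ that has a cycle but no hub. The coordinates of its
players form a strongly connected graph without loops. No coordinate lies on
all cycles of this graph: a scalar player is avoided by some cycle, and a
coordinate of any other player can be replaced by a second coordinate of that
player. By Proposition~\ref{prop:graph}, we may assume that
$1\rightsquigarrow2\rightsquigarrow1$.

Since $2\rightsquigarrow1$, there are disjoint paths, possibly trivial, from
$1$ and from $2$ to coordinates $u_1\to1$ and $u_2\to1$. Put $A_{vu}=1$ on the
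arcs of these paths and $A_{vu}=0$ otherwise. Then
$s\mapsto(s_{u_1},s_{u_2},c(s))$ is injective. So the determinant of this map
is a nonzero polynomial in the coefficients $A_{vu}$. The same holds for two
suitable coordinates $u_1'\to2$ and $u_2'\to2$. Taking $A=0$ shows that it also
holds for the map in $(b)$. Choose $A$ at which none of these three polynomials
vanishes. Composing $(s_{u_1},s_{u_2})$ and $(s_{u_1'},s_{u_2'})$ with suitable
invertible $2\times2$ matrices gives $Y_1$ and $Y_2$.
\end{proof}

\section{Main results}\label{sec:3}

We begin with the sufficiency of the hub condition. Let
$I=I_1\times\dots\times I_\ell$ be a product of nondegenerate compact
intervals, and let $g\colon I\to\R^\ell$ be continuous. A point $t\in I$ is a
\emph{rest point} of $g$ if $t=\Pi_I(t+g(t))$.

\begin{definition}
A box $J=\prod_i[t_i^-,t_i^+]\subset I$ with $t_i^-<t_i^+$ is \emph{crossing}
for $g$ if there are signs $\sigma_i\in\{-1,1\}$ such that, for every $i$,
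\begin{itemize}
\item either $t_i^-\in\inte I_i$ and $\sigma_ig_i>0$ on the face $t_i=t_i^-$ of
$J$, or $t_i^-=\min I_i$ and $\sigma_i=1$;
\item either $t_i^+\in\inte I_i$ and $\sigma_ig_i<0$ on the face $t_i=t_i^+$ of
$J$, or $t_i^+=\max I_i$ and $\sigma_i=1$.
\end{itemize}
\end{definition}

The next result replaces Sard's theorem for triangular systems. It needs only
continuity, and the set of rest points may be uncountable.

\begin{proposition}\label{prop:cross}
Let $G\colon I\to\R^\ell$ be continuous, with $G_i$ depending only on
$t_1,\dots,t_i$, and put $g_i(t)=G_i(t)+a_i-b_it_i$. For almost every
$(a,b)\in\R^{2\ell}$, every neighborhood of every rest point of $g$ contains a
crossing box.
\end{proposition}

\begin{proof}
For a relatively open set $V\subset I$, the parameters for which $V$ contains a
rest point form a $\sigma$-compact set. Those for which $V$ contains a crossing
box form an open set. Using a countable base of $I$, we see that the conclusion
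holds on a Borel set of parameters. We may therefore use Fubini's theorem and
induction on $\ell$, the case $\ell=0$ being trivial.

Fix parameters of $g_1,\dots,g_{\ell-1}$ for which the conclusion holds, and
let $Z$ be the compact set of rest points of that system. Write the last
function as $f_{a,b}(z,t)=G_\ell(z,t)+a-bt$, where now $a,b,t$ are real and
$z\in Z$. It suffices to prove the following for almost every $(a,b)$: if
$(z,t)$ is a rest point, then there are $z'\in Z$ arbitrarily close to $z$ and
an interval arbitrarily close to $t$ that is crossing for $f_{a,b}(z',\cdot)$.
Indeed, the strict signs at the ends of this interval persist near $z'$, and
every neighborhood of $z'$ contains a crossing box for the first $\ell-1$
functions.

Suppose that $t=\max I_\ell$, so that $f_{a,b}(z,t)\ge0$. If $f_{a,b}(z',t)>0$
for points $z'\in Z$ arbitrarily close to $z$, possibly equal to $z$, then a
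short interval ending at $t$ is crossing. Otherwise $bt-a$ is a local maximum
value of $G_\ell(\cdot,t)$ on $Z$. There are only countably many such values,
since each is the supremum over a member of a countable base of $Z$. This
excludes a null set of pairs $(a,b)$. The case $t=\min I_\ell$ is symmetric.

For interior points $t$, fix a member $V$ of a countable base of $Z$ and an
open interval $T\subset\inte I_\ell$ with rational ends. Let $B$ be the set of
pairs $(a,b)$ such that $f_{a,b}$ has a zero in $V\times T$, but no function
$f_{a,b}(z',\cdot)$ with $z'\in V$ takes both signs on $T$. We have to show
that $B$ is null. Let $B_0$ consist of those $(a,b)\in B$ for which
$f_{a,b}(z,\cdot)\equiv0$ on $T$ for some $z\in V$. Each of these two sets is
the intersection of a $\sigma$-compact set and a closed set.

If $(a,b)\in B\setminus B_0$, then some $f_{a,b}(z,\cdot)$ with $z\in V$ takes
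on $T$ both the value $0$ and a value $y\ne0$. Hence $(a',b)\notin B$ for all
$a'$ strictly between $a$ and $a-y$. A subset of $\R$ has only countably many
points that are isolated on one side. So the sections of $B\setminus B_0$ with
$b$ fixed are countable, and $B\setminus B_0$ is null.

Finally, fix $t_0\in T$. Suppose that two distinct pairs $(a,b),(a',b')\in B_0$
satisfy $a-bt_0=a'-b't_0$, and choose $z\in V$ with $f_{a,b}(z,\cdot)\equiv0$
on $T$. Then $f_{a',b'}(z,t)=(b-b')(t-t_0)$ takes both signs on $T$, which is a
contradiction. Thus $B_0$ meets each line $a-bt_0=\mathrm{const}$ at most once,
and it is null.
\end{proof}

Under the hub condition, choose one hub in each component with a cycle. Order
the chosen hubs $\nu_1,\dots,\nu_\ell$ so that there is no path from $\nu_j$ to
$\nu_i$ when $i<j$, and put $I_i=K_{\nu_i}$. Consider a problem played on $\D$
with single-valued best responses. The remaining players form an acyclic graph.
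Hence, for $t\in I$ and $e\in\R^n$, the equations
\[
x_{\nu_i}=t_i\quad(1\le i\le\ell),\qquad
x_\nu=\Pi_{K_\nu}\bigl(S_\nu(x)+e_\nu\bigr)\quad
(\nu\notin\{\nu_1,\dots,\nu_\ell\})
\]
have a unique solution $x=\xi(t,e)$. It is obtained by successive substitution
and is continuous in $(t,e)$. We write $\xi(t)=\xi(t,0)$. Every equilibrium has
the form $\xi(\bar t)$.

\begin{proposition}\label{prop:kakutani}
In this situation, let $g\colon I\to\R^\ell$ be continuous, and let $g_i(t)$
have the same sign as $S_{\nu_i}(\xi(t))-t_i$ whenever $t_i\in\inte I_i$.
Suppose that, for every equilibrium $\xi(\bar t)$, every neighborhood of
$\bar t$ contains a crossing box for $g$. Then the problem is stable.
\end{proposition}

\begin{proof}
Take an approximating sequence of problems, and let $\eta_k$ be as
in~\eqref{eq:unif}. Let $J=\prod_iJ_i$ be a crossing box. For $t\in J$ and
$|e|\le\eta_k$, put $x=\xi(t,e)$ and $y=S(x)+e$, and assign to $(t,e)$ the set
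\[
\Bigl\{\bigl(\Pi_{J_i}(t_i+\sigma_i(y_{\nu_i}-t_i))\bigr)_{i\le\ell}\Bigr\}
\times\bigl(S^k(x)-S(x)\bigr).
\]
By Kakutani's theorem, this multifunction has a fixed point. At that point
$y\in S^k(x)\subset K$, so $x_\nu=y_\nu$ for all players other than the chosen
hubs.

We check that $y_{\nu_i}=t_i$ when $k$ is large. This is clear if
$t_i\in\inte J_i$. If $t_i=t_i^+$, the fixed point equation gives
$\sigma_i(y_{\nu_i}-t_i)\ge0$. When $t_i^+\in\inte I_i$, this contradicts the
crossing condition for large $k$, because the face is compact and
$\eta_k\to0$. When $t_i^+=\max I_i$, we have $\sigma_i=1$ and
$y_{\nu_i}\le t_i$, so equality holds. The case $t_i=t_i^-$ is symmetric.

Thus $x=y\in\gnep(\theta^k,X^k)$. Since $J$ can be taken arbitrarily close to
$\bar t$, we get $\xi(\bar t)\in\liminf_k\gnep(\theta^k,X^k)$.
Proposition~\ref{prop:outer} completes the proof.
\end{proof}

For $a\in\R^n$ and $b\in(0,\infty)^N$, define the quadratic perturbation
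\[
\omega^{a,b}_\nu(x)=\langle a_\nu,x_\nu\rangle-\tfrac12b_\nu\|x_\nu\|^2.
\]

\begin{theorem}\label{th:pos}
Let $\theta\in\G(\D)$.
\begin{description}
\item[$(a)$] Suppose that the hub condition holds, and fix $(a_\nu,b_\nu)$
arbitrarily for the players other than the chosen hubs. Then
$\theta+\omega^{a,b}$ is stable for almost every
$(a_{\nu_i},b_{\nu_i})_{i\le\ell}\in(\R\times(0,\infty))^\ell$.
\item[$(b)$] Suppose that the marginal payoffs of $\theta$ are Lipschitz, the
network being arbitrary. Then, for every $b$, the game $\theta+\omega^{a,b}$ is
stable for almost every $a$.
\end{description}
\end{theorem}

\begin{proof}
The perturbed payoffs are strictly concave, so $S$ is single-valued.

$(a)$ The map $\xi$ does not depend on the parameters of the chosen hubs. Put
$G_i(t)=\nabla_{x_{\nu_i}}\theta_{\nu_i}(\xi(t))$. By the ordering of the hubs,
$G_i$ depends only on $t_1,\dots,t_i$. The perturbed marginal payoff of $\nu_i$
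at $\xi(t)$ is $g_i(t)=G_i(t)+a_{\nu_i}-b_{\nu_i}t_i$. By strict concavity, $g$
has the sign property in Proposition~\ref{prop:kakutani}, and $\xi(t)$ is an
equilibrium exactly when $t$ is a rest point. The result follows from
Propositions~\ref{prop:cross} and~\ref{prop:kakutani}.

$(b)$ Let $F$ be the vector of marginal payoffs of $\theta+\omega^{0,b}$. The
map $\Pi_K$ sends the solutions of
\[
z-\Pi_K(z)-F(\Pi_K(z))=a
\]
bijectively onto the equilibria. The left-hand side is Lipschitz. By
Rademacher's theorem and the area formula, for almost every $a$ it has an
invertible derivative at every solution. By the commutativity of the fixed
point index~\cite{GD03}, every equilibrium is then an isolated fixed point of
index $\pm1$ of $R(x)=\Pi_K(x+F(x)+a)$.

If $x_\nu\ne S_\nu(x)$, then both $S_\nu(x)-x_\nu$ and $R_\nu(x)-x_\nu$ have a
positive inner product with $F_\nu(x)+a_\nu$. So the linear homotopy from $R$
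to $S$ creates no new fixed points, and every equilibrium has index $\pm1$ for
$S$. By Cellina's theorem~\cite{Ce69}, every neighborhood of $\gph S^k$
contains the graph of a continuous self-map of $K$. By~\eqref{eq:unif}, for
large $k$ and small neighborhoods, these maps have fixed points in a prescribed
closed neighborhood of the equilibrium. Passing to the limit, so does $S^k$.
\end{proof}

\begin{remark}\label{rem:pos}
Two features of Theorem~\ref{th:pos}$(a)$ cannot be removed.
\begin{enumerate}
\item Linear perturbations alone do not suffice. Let $K_1=[-1,1]^2$ and
$K_2=[-1,1]$, and let $f\colon K_2\to K_1$ be continuous and onto. Put
$\theta_1=\langle x_1,f(x_2)\rangle$ and $\theta_2=x_{1,1}x_2$. After adding
$\langle a_\nu,x_\nu\rangle$ with $|a|<1$, the point $((-a_2,0),t)$ is an
equilibrium whenever $f(t)=-a_1$. Replace $f$ by polygonal approximations
$f^k$. For almost every $a_1$, all best responses of the first player then lie
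on the boundary of $K_1$, for every $k$.
\item Differentiability in a player's own strategy is needed. On $[-1,1]^2$,
put $\theta_1=-|x_1-x_2|$ and $\theta_2=-|x_2-f(x_1)|$, where
$f(t)=\min\{1,t+t^2\}$. A perturbation with marginal payoffs in $(-1,1)$ does
not change the best responses. The equilibrium $(0,0)$ is lost when $f$ is
replaced by $\min\{1,f+1/k\}$.
\end{enumerate}
\end{remark}

We turn to the necessity of the hub condition. The first step is a system of
two equations in the plane, one of which is displaced by a vector $w$. Put
$U=(-\frac12,\frac12)^2$ and
\[
\lambda(\Delta)=\Delta\,2^{|\log_2\Delta|^{2/3}}\quad(\Delta>0),
\qquad\lambda(0)=0.
\]

\begin{proposition}\label{prop:core}
For every $\varepsilon>0$ there are a closed set $Q\subset[0,1]^2\times\R^2$, a
map $p\colon Q\to U$, a constant $M$, and functions
$H_1^k,H_2^k\colon\R^2\to[0,1]$, $k\in\nn\cup\{\infty\}$, such that the
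following holds for $\Psi^k(p',w)=(H_1^k(p'),H_2^k(p'+w))$.
\begin{description}
\item[$(a)$] $Q$ is $\Z^2$-periodic in its second factor, and $Q\cap[0,1]^4$
has measure greater than $1-\varepsilon$.
\item[$(b)$] $H_i^k\to H_i^\infty$ uniformly, and for every $\beta<1$ these
functions are $\beta$-H\"older uniformly in $k$.
\item[$(c)$] For $(a,w)\in Q$, we have $\Psi^k(p(a,w),w)=a$ if and only if
$k=\infty$.
\item[$(d)$] For $(a,w)\in Q$, $p'\in U$, $w'\in\R^2$ and $k\le\infty$,
\[
|p'-p(a,w)|\le M\lambda(\Delta),\quad\text{where }
\Delta=\max\{|\Psi^k(p',w')-a|,\ |w'-w|\}.
\]
\end{description}
In particular, $p$ is continuous.
\end{proposition}

\begin{proof}
Fix a large odd integer $j_0$. Put $r_{j_0-1}=h_{j_0-2}=h_{j_0-1}=1$ and, for
$j\ge j_0$,
\[
r_j=\frac{r_{j-1}}{j^22^j},\qquad h_j=\frac{h_{j-2}}{4^j}.
\]
Both sequences are nonincreasing and have the form $2^{-j^2/2+O(j\log j)}$.

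A \emph{$j$-cell} is a square $r_j(z+[0,1]^2)$ with $z\in\Z^2$, and its
\emph{core} is $r_j(z+[j^{-2},1-j^{-2}]^2)$. A \emph{$j$-block} is a square
$r_{j-1}(z+[0,j^{-2}]^2)$ with $z\in\Z^2$. Each $j$-block consists of $4^j$
$j$-cells, which we number $0,\dots,4^j-1$. Let $\varphi_j=0$ outside the
$j$-blocks. On the cell $C$ with number $d$ in a $j$-block, let
\[
\varphi_j=d\,h_j\min\{1,\ j^2\dist(\cdot,\partial C)/r_j\}.
\]
Thus $\varphi_j=dh_j$ on the core of $C$, and $0\le\varphi_j\le h_{j-2}-h_j$.
Let $H_1^k$ and $H_2^k$ be the sums of the $\varphi_j$ with $j_0\le j\le k$
over odd and even $j$, respectively. The $\beta$-H\"older constant of
$\varphi_j$ is at most $h_{j-2}(j^2/r_j)^\beta$, which is summable for
$\beta<1$. This proves $(b)$.

Let $Q$ consist of the pairs $(a,w)$ such that
\[
a_1=\sum_{j\text{ odd}}d_jh_j,\qquad a_2=\sum_{j\text{ even}}d_jh_j,\qquad
d_j\in\{1,\dots,4^j-2\},
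\]
and both coordinates of $w$ are at distance at least $3j^{-2}r_j$ from $r_j\Z$,
for all $j\ge j_0$. This set is closed, and it is periodic because $1/r_j$ is
an integer. Its complement in $[0,1]^4$ has measure at most
$\sum_{j\ge j_0}(2\cdot4^{-j}+12j^{-2})$. This proves $(a)$ for large $j_0$.

Fix $(a,w)\in Q$. Given $w'$, translate the cells and blocks of even index by
$-w'$, and leave the others in place. We call the result the
\emph{$w'$-pattern}. The condition on $w$ gives the following property.
\begin{quote}
$(*)$ If $|w'-w|\le j^{-2}r_j$, then in the $w'$-pattern every $(j+1)$-block
lies in the core of a $j$-cell, and every $j$-cell contains exactly one
$(j+1)$-block. This pairing of cells and blocks does not depend on $w'$.
\end{quote}
Indeed, the $(j+1)$-blocks have spacing $r_j$ and side less than $j^{-2}r_j$,
and they are displaced from the grid of $j$-cells by $\pm w'$.

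In the $w$-pattern, start from the $j_0$-block $[0,j_0^{-2}]^2\subset U$. Pass
to its cell with number $d_{j_0}$, then to the block inside that cell, then to
the cell with number $d_{j_0+1}$ in that block, and so on. Let $p(a,w)$ be the
common point of these nested squares. At this point the $j$th summand of
$\Psi^\infty(\cdot,w)$ equals $d_jh_j>0$ for every $j$. This proves $(c)$.

To prove $(d)$, put $\Delta_j=\min\{h_{j+3},j^{-2}r_j\}$ and suppose that
$\Delta<\Delta_j$. Let $y_i$ be the $i$th summand of $\Psi^k(p',w')$, with
$y_i=0$ for $i>k$. We show by induction on $i=j_0,\dots,j$ that $y_i=d_ih_i$,
and that, in the $w'$-pattern, $p'$ lies in the core of the cell with number
$d_i$ in some $i$-block.

Assume that this holds for all smaller indices, and let $l\in\{i,i+1\}$.
Compare the components of $\Psi^k(p',w')$ and of $a$ that have the parity of
$l$. Their terms of index less than $l$ agree. Their terms of index greater
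than $l$ add up to numbers in $[0,h_l]$ and in $[h_{l+2},h_l-h_{l+2}]$,
respectively. Therefore
\[
|y_l-d_lh_l|\le\Delta+h_l-h_{l+2}<h_l .
\]
In particular $y_l>0$, so $p'$ lies in an $i$-block and in an $(i+1)$-block. By
$(*)$, it lies in the core of an $i$-cell. Hence $y_i$ is $h_i$ times the
number of that cell, and the displayed inequality forces this number to be
$d_i$. This completes the induction.

The set $U$ meets only one $j_0$-block. By $(*)$, the cells and blocks that
contain $p'$ are therefore, up to index $j$, the translates of those that
define $p(a,w)$. Thus
\[
|p'-p(a,w)|\le r_j+|w'-w|\le2r_j .
\]
If $\Delta=0$, this gives $p'=p(a,w)$. If $\Delta_{j+1}\le\Delta<\Delta_j$,
then $2r_j/\Delta\le2^{O(j\log j)}$, while $|\log_2\Delta|^{2/3}$ is of order
$j^{4/3}$. If $\Delta\ge\Delta_{j_0}$, we use $|p'-p(a,w)|\le1$. This proves
$(d)$.
\end{proof}

The second step is a change of variables under which a given noise becomes
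almost constant at small scales. Let $\varpi\colon[0,\infty)\to[0,\infty)$ be
continuous, concave and strictly increasing, with $\varpi(0)=0$. For $j\ge0$,
define $\gamma_j$ and $l_j$ by
\[
\gamma_j=2^{-j-j^{3/4}},\qquad\varpi(l_j)=\varpi(1)\gamma_j .
\]
Concavity gives $l_{j-1}/l_j\ge\gamma_{j-1}/\gamma_j\ge2+1/j$. Starting from
$[0,1]$, replace each interval of level $j-1$ by its two end subintervals of
length $l_j$. The $2^j$ intervals of level $j$ are separated by gaps of length
at least $l_j/j$. Let $C$ be the resulting Cantor set and
$m\colon\R\to[0,1]$ its Cantor function. Thus $m$ is continuous and
nondecreasing, and it maps the intervals of level $j$ onto the dyadic intervals
of length $2^{-j}$. We apply $m$ to vectors coordinatewise. For $x\in C^n$ and
$x'\in\R^n$, put
\[
\delta(x,x')=\inf\{\gamma_j\colon x_v\text{ and }x'_v
\text{ lie in a common interval of level $j$, for every }v\},
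\]
with $\delta(x,x')=1$ if there is no such $j$.

The next result is needed only for the classes $\G^\alpha(\D)$. It replaces a
payoff $x_vG(x)$ by a smoother one with almost the same marginal payoff.

\begin{proposition}\label{prop:smooth}
Let $0<\alpha\le1$, and suppose that $r^\alpha\le\varpi(r)=O(r^\beta)$ on
$[0,1]$ for every $\beta<\alpha$.
\begin{description}
\item[$(a)$] The function $m$ is $\beta$-H\"older for every $\beta<\alpha$.
\item[$(b)$] Let $G^k\colon\R^n\to\R$, $k\le\infty$, be independent of $x_v$,
bounded, and $\beta$-H\"older uniformly in $k$ for every $\beta<\alpha$, with
$G^k\to G^\infty$ uniformly. For every $\eta>0$ there are functions $\Gamma^k$
on $K$ with the following properties. They are of class $C^{1,\beta}$ for every
$\beta<\alpha$, they are concave in $x_v$, they depend only on $x_v$ and on the
variables of $G^k$, and $\Gamma^k\to\Gamma^\infty$ uniformly. Moreover,
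$E^k=\partial_v\Gamma^k-G^k$ satisfies
\begin{equation}\label{eq:flat}
|E^k|\le\eta,\qquad|E^k(x')-E^\infty(x)|\le\eta\,\delta(x,x')
\quad(x\in C^n\cap K,\ x'\in K).
\end{equation}
\end{description}
\end{proposition}

\begin{proof}
The hypothesis gives $l_j=2^{-j/\alpha+o(j)}$.

$(a)$ An interval of length at most $l_j$ meets at most two intervals of level
$j$. So $m$ varies on it by at most $2^{1-j}$.

$(b)$ Put $\eta_j=\eta'j^{-1}2^{-j-2j^{3/4}}$ for $j\ge1$, where $\eta'>0$ will
be small. Let $\rho_j\le l_j$ be the largest distance over which every $G^k$
varies by at most $\eta_j/2$. Then $\rho_j=2^{-j/\alpha+o(j)}$. Let $G^k_j$ be
a standard mollification of $G^k$ at scale $\rho_j$, and put
$D^k_j=G^k_{j+1}-G^k_j$. Then $G^k=G_1^k+\sum_jD_j^k$ and $|D^k_j|\le\eta_j$.
The derivatives of $D^k_j$ of order $i=1,2$ are $O(\eta_j\rho_{j+1}^{-i})$.

For each interval $[t_0,t_0+l_j]$ of level $j$, multiply $t-t_0$ by a smooth
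cutoff that equals one on the interval and vanishes at distance $l_j/(3j)$ from
it. These products have disjoint supports. Their sum $\chi_j$ satisfies
$\chi_j'=1$ on the intervals of level $j$, and
\[
\chi_j=O(l_j),\qquad\chi_j'=O(j),\qquad\chi_j''=O(j^2/l_j).
\]
Each interval contributes $O(j)$ to $\int|\chi_j''|$. Define $\psi_j$ by
$\psi_j''=|\chi_j''|$ and $\psi_j(0)=\psi_j'(0)=0$, and put
\[
\Gamma^k(x)=x_vG^k_1(x)+\sum_{j\ge1}
\bigl(\chi_j(x_v)D^k_j(x)-\eta_j\psi_j(x_v)\bigr).
\]
Every summand is concave in $x_v$, since $|D_j^k|\le\eta_j$. The series
converges uniformly in $k$ and $x\in K$, so $\Gamma^k\to\Gamma^\infty$
uniformly.

The first derivatives of $\chi_jD^k_j$ are at most $2^{-j+o(j)}$, and its
second derivatives are at most $2^{-j+j/\alpha+o(j)}$. Its $C^{1,\beta}$ norm
is therefore at most $2^{-j(1-\beta/\alpha)+o(j)}$, which is summable. Next
consider $\sum_j\eta_j\psi_j'$, and let $l_{i+1}<|t-t'|\le l_i$. Between $t$
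and $t'$, the terms with $j\le i$ vary in total by
$O(\sum_j\eta_jj^2l_j^{-\beta})\,|t-t'|^\beta$, and this series converges. The
terms with $j>i$ vary by at most a constant times
\begin{equation}\label{eq:tail}
\sum_{j>i}\eta_j\,j\,2^{j-i}=\eta'2^{-i}\sum_{j>i}2^{-2j^{3/4}}
=O(\eta'\gamma_i),
\end{equation}
and $\gamma_i=O(l_{i+1}^\beta)$. Hence $\Gamma^k$ is of class $C^{1,\beta}$.

Finally,
\[
E^k(x)=\sum_{j\ge1}\bigl((\chi_j'(x_v)-1)D^k_j(x)-\eta_j\psi_j'(x_v)\bigr),
\]
so $E^k=O(\eta')$. Suppose that $x_v\in C$ and that $x'_v$ lies in the same
interval of level $i$. For $j\le i$, we have $\chi_j'=1$ on this interval and
$\psi_j'$ is constant on it. So only the terms with $j>i$ contribute to
$E^k(x')-E^\infty(x)$, and their contribution is bounded by a constant
times~\eqref{eq:tail}. The constants in these two estimates are absolute.
Taking $\eta'$ small gives~\eqref{eq:flat}.
\end{proof}

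We can now prove the converse of Theorem~\ref{th:pos}$(a)$. The perturbation in
the next theorem need not be played on $\D$.

\begin{theorem}\label{th:neg}
Suppose that the hub condition fails. Let $\omega$ be a random perturbation and
let $\varepsilon>0$.
\begin{description}
\item[$(a)$] There are games $\theta,\theta^k\in\G(\D)$, strictly concave in
each player's own strategy, with $\theta^k\to\theta$ uniformly, and an open set
$O\subset K$, all nonrandom, such that the following holds with probability at
least $1-\varepsilon$. The game $\theta+\omega$ has exactly one equilibrium in
$O$, and none of the games $\theta^k+\omega$ has an equilibrium in $O$. In
particular, $\theta+\omega$ is not stable.
\item[$(b)$] If $0<\alpha\le1$ and the marginal payoffs of $\omega$ are almost
surely $\beta$-H\"older for every $\beta<\alpha$, then $\theta$ and the
$\theta^k$ can be taken in $\G^\alpha(\D)$.
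\end{description}
\end{theorem}

\begin{proof}
After a translation and a dilation, we may assume that
$[0,1]^n\subset\inte K$. It suffices to obtain, for small $\varepsilon$, a
failure probability of at most $(2^{n+1}+2n+1)\varepsilon$.

\emph{Step 1: a modulus for the noise.} Put
$W(x)=(\nabla_{x_\nu}\omega_\nu(x)-x_\nu)_\nu$. The law of $W$ is tight on
$C(K,\R^n)$. So there are a constant $B$ and a function $\varpi$ as above such
that, on an event $\Omega_0$ of probability at least $1-\varepsilon$,
\[
|W|\le B,\qquad|W(x)-W(x')|\le\varpi(|x-x'|).
\]
In case $(b)$, take $\beta_i\uparrow\alpha$ and
$\varpi(r)=r^\alpha+\inf_iM_ir^{\beta_i}$, where the $\beta_i$-H\"older
constant of $W$ exceeds $M_i$ with probability at most $\varepsilon2^{-i-1}$,
$i\ge1$. Let $C$, $m$ and $\delta$ be associated with $\varpi$. With
$B'=\max\{2B,\varpi(1)\}$, we have on $\Omega_0$
\begin{equation}\label{eq:noise}
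|W(x')-W(x)|\le B'\delta(x,x')\qquad(x\in C^n,\ x'\in K).
\end{equation}

\emph{Step 2: placing the planar system in the network.} Take $c,Y_1,Y_2$ from
Proposition~\ref{prop:linear}, and take $Q,p,\Psi^k$ from
Proposition~\ref{prop:core}. The map $(Y_1,c)$ is bijective. Linear maps that
vanish on $\ker c$ factor through $c$, so there are linear maps $T,T_1,T_2$
with
\begin{equation}\label{eq:factor}
Y_2s=Y_1s+Tc(s),\qquad s_i=(Y_is)_i+T_ic(s)\quad(i=1,2).
\end{equation}
Write points of $[0,1]^n$ as $q=(a,z)$, with $a\in\R^2$ and $z\in\R^{n-2}$.
Averaging over $w_0\in[0,1]^2$, we find $w_0$ such that the compact set
\[
A_0=\{(a,z)\in[0,1]^n\colon(a,Tz+w_0)\in Q\}
\]
has measure greater than $1-\varepsilon$. For $q\in A_0$, define $\bar s(q)$ by
$Y_1\bar s(q)=p(a,Tz+w_0)$ and $c(\bar s(q))=z$. This map is continuous. Choose
$R$ with $|\bar s|<R$.

Let $\kappa=\varepsilon/(4n)$. For $\tau\in[\frac14,\frac34]^n$, let $A$ be the
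compact set of those $q\in A_0$ for which every coordinate of
$\tau+\bar s(q)/(4R)$ is at distance at least $\kappa j^{-2}2^{-j}$ from
$2^{-j}\Z$, for all $j\ge1$. For fixed $q$ and uniformly distributed $\tau$,
this fails with probability at most $2n\kappa\sum_jj^{-2}<\varepsilon$. So we
can fix $\tau$ such that $A$ has measure greater than $1-2\varepsilon$. Put
\[
s(x)=4R\,(m(x)-\tau),\qquad O=\{x\in\inte K\colon Y_1s(x)\in U\},
\]
\[
\Theta^k(x)=\Bigl(\Psi^k\bigl(Y_1s(x),\,Tc(s(x))+w_0\bigr),\ c(s(x))\Bigr).
\]
For $q\in A$, the coordinates of $\tau+\bar s(q)/(4R)$ are nondyadic points of
$(0,1)$. Hence there is a unique $x(q)$ with $s(x(q))=\bar s(q)$, and
$x(q)\in C^n\cap O$. By Proposition~\ref{prop:core}$(c)$,
\begin{equation}\label{eq:iff}
\Theta^k(x(q))=q\iff k=\infty .
\end{equation}

\emph{Step 3: the main estimate.} There is a constant $L$ such that
\begin{equation}\label{eq:key}
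\delta(x(q),x')\le L\,|\Theta^k(x')-q|\qquad(q\in A,\ x'\in O,\ k\le\infty).
\end{equation}
Since $\delta\le1$, it suffices to consider small values of
$\Delta=|\Theta^k(x')-q|$. Proposition~\ref{prop:core}$(d)$ and the bijectivity
of $(Y_1,c)$ give
\[
|m(x')-m(x(q))|\le M'\lambda(\Delta)
\]
for a constant $M'$. If $\Delta=0$, then $x'=x(q)$. Otherwise write
$\Delta=2^{-t}$ and put $j=\lfloor t-2t^{2/3}\rfloor$. For large $t$ we have
$M'\lambda(\Delta)<\kappa j^{-2}2^{-j}$. So corresponding coordinates of
$m(x')$ and $m(x(q))$ lie in the same open dyadic interval of length $2^{-j}$.
It follows that $\delta(x(q),x')\le\gamma_j$. Since $3/4>2/3$, we have
$\gamma_j\le2^{-t}$ for large $t$. This proves~\eqref{eq:key}. In particular,
$x(\cdot)$ is continuous on $A$.

\emph{Step 4: the games.} Define the invertible linear map
$P(a,z)=(a_1+T_1z,\ a_2+T_2z,\ z)$. By~\eqref{eq:factor}, the components of
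$P\Theta^k(x)$ are, with $s=s(x)$,
\[
s_1-(Y_1s)_1+H_1^k(Y_1s),\qquad s_2-(Y_2s)_2+H_2^k(Y_2s+w_0),\qquad
c_v(s)\quad(v\ge3).
\]
By Proposition~\ref{prop:linear}$(a)$, we can therefore write
\[
(P\Theta^k(x))_v=4R\,m(x_v)-G^k_v(x),
\]
where $G^k_v$ depends only on the $x_u$ with $u\to v$, and
$G_v^k\to G_v^\infty$ uniformly.

In case $(a)$, put $\Gamma^k_v=x_vG^k_v$ and $E^k_v=0$. In case $(b)$, the
$G^k_v$ are uniformly $\beta$-H\"older for every $\beta<\alpha$, by
Propositions~\ref{prop:core}$(b)$ and~\ref{prop:smooth}$(a)$. We then take
$\Gamma^k_v$ and $E^k_v$ from Proposition~\ref{prop:smooth}$(b)$. For
$\Lambda>0$ and $e\in[0,1]^n$, define
\[
\theta^k_\nu(x)=-\tfrac12\|x_\nu\|^2+\Lambda\sum_v
\Bigl((Pe)_v\,x_v+\Gamma^k_v(x)-4R\int_0^{x_v}m(t)\,dt\Bigr),
\]
where $v$ runs over the coordinates of player $\nu$. Put
$\theta=\theta^\infty$. The $v$th summand is concave in $x_v$ and does not
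involve the other coordinates of player $\nu$. So these games are strictly
concave, they belong to the required class, and $\theta^k\to\theta$ uniformly.

A point $x\in\inte K$ is an equilibrium of $\theta^k+\omega$ exactly when all
marginal payoffs vanish at $x$, that is, when
\begin{equation}\label{eq:foc}
\Theta^k(x)=e+g^k(x),\qquad\text{where }g^k=P^{-1}(E^k+W/\Lambda).
\end{equation}
By~\eqref{eq:flat} and~\eqref{eq:noise}, we can fix $\eta$ small and $\Lambda$
large, independently of $e$, so that on $\Omega_0$
\begin{equation}\label{eq:small}
|g^k|\le\varepsilon,\qquad|g^k(x')-g^\infty(x)|\le\frac{\delta(x,x')}{2L}
\qquad(x\in C^n,\ x'\in K,\ k\le\infty).
\end{equation}

\emph{Step 5: the choice of $e$.} Fix an outcome in $\Omega_0$.
By~\eqref{eq:iff}, \eqref{eq:key} and~\eqref{eq:small}, the map
$q\mapsto g^\infty(x(q))$ is $\frac12$-Lipschitz on $A$. Extend it
coordinatewise to a $\frac12$-Lipschitz map $\tilde g$ on $\R^n$ with
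$|\tilde g|\le\varepsilon$. For $e\in[\varepsilon,1-\varepsilon]^n$, the
contraction $q\mapsto e+\tilde g(q)$ has a fixed point in $[0,1]^n$. If this
point is not in $A$, then $e$ lies in the image of $[0,1]^n\setminus A$ under
the $2$-Lipschitz map $\mathrm{id}-\tilde g$. That image has measure at most
$2^{n+1}\varepsilon$. Hence the equation
\begin{equation}\label{eq:q}
q=e+g^\infty(x(q)),\qquad q\in A,
\end{equation}
is solvable for all $e\in[0,1]^n$ outside a set of measure at most
$(2^{n+1}+2n)\varepsilon$. Solvability is a closed condition on $(e,W)$,
because $A$ is compact. By Fubini's theorem, we can fix a nonrandom $e$ such
that, with probability at least $1-(2^{n+1}+2n+1)\varepsilon$, the event
$\Omega_0$ occurs and~\eqref{eq:q} has a solution $q$.

\emph{Step 6: the equilibria in $O$.} For such an outcome, $x(q)\in O$ is an
equilibrium of $\theta+\omega$, by~\eqref{eq:iff} and~\eqref{eq:foc}. Let
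$x'\in O$ be an equilibrium of $\theta^k+\omega$ for some $k\le\infty$.
Subtracting~\eqref{eq:q} from~\eqref{eq:foc}, and using~\eqref{eq:key}
and~\eqref{eq:small}, we get
\[
\delta(x(q),x')\le L\,|\Theta^k(x')-q|=L\,|g^k(x')-g^\infty(x(q))|
\le\tfrac12\,\delta(x(q),x').
\]
Therefore $x'=x(q)$ and $\Theta^k(x(q))=q$. By~\eqref{eq:iff}, $k=\infty$.
\end{proof}

\begin{corollary}\label{cor:main}
For every network $\D$ and every $\alpha\in(0,1]$, the following assertions are
equivalent:
\begin{description}
\item[$(a)$] The hub condition holds.
\item[$(b)$] $\G(\D)$ is stabilizable.
\item[$(c)$] $\G^\alpha(\D)$ is stabilizable.
\end{description}
The class of games in $\G(\D)$ with $C^{1,1}$ payoffs is stabilizable for every
$\D$.
\end{corollary}

\begin{proof}
Under $(a)$, apply Theorem~\ref{th:pos}$(a)$ with the parameters of the hubs
uniformly distributed on a small cube. This gives $(b)$ and $(c)$. If $(a)$
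fails, Theorem~\ref{th:neg} shows that $(b)$ and $(c)$ fail. The last assertion
follows from Theorem~\ref{th:pos}$(b)$.
\end{proof}

\begin{remark}
We add two comments on Theorem~\ref{th:neg}.
\begin{enumerate}
\item Part $(b)$ with $\alpha=1$ applies to every random perturbation with
Lipschitz marginal payoffs, in particular to $\omega^{a,b}$. So the Lipschitz
hypothesis of Theorem~\ref{th:pos}$(b)$ cannot be replaced by H\"older
continuity of every order less than one, on any network that violates the hub
condition.
\item In part $(b)$ the game is slightly rougher than the noise. We make no
claim about noise that is rougher than the games, nor about the class of
$C^{1,\alpha}$ games with one fixed exponent $\alpha<1$, when the hub condition
fails.
\end{enumerate}
\end{remark}

\section{Applications}\label{sec:4}

We first adapt the positive result to feasible sets that depend on the rivals.
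We then read off the criterion for some common networks.

\subsection{Stability of generalized Nash equilibrium problems}

A binding constraint acts like the kinks in Remark~\ref{rem:pos}$(2)$: a small
change of the payoffs may leave the best response unchanged. We therefore
perturb the origin and the unit of each hub's strategy. No differentiability is
then needed.

Let $(\theta,X)$ be a problem whose payoffs are defined on all of $\R^n$, and
let $\nu_1,\dots,\nu_\ell$ be the chosen hubs. Call $(a,b)\in\R^{2\ell}$
\emph{admissible} if $b_i>0$ and $(K_{\nu_i}+a_i)/b_i\subset K_{\nu_i}$ for all
$i$. The admissible parameters have positive measure in every neighborhood of
the point with $a_i=0$ and $b_i=1$. The \emph{recalibrated problem} is obtained
by replacing the data of each $\nu_i$ with
\[
\theta_{\nu_i}(b_ix_{\nu_i}-a_i,\ x_{-\nu_i})\qquad\text{and}\qquad
\bigl(X_{\nu_i}(x_{-\nu_i})+a_i\bigr)/b_i .
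\]

\begin{theorem}\label{th:gnep}
Let $(\theta,X)$ be played on a network that satisfies the hub condition.
Suppose that each $\theta_\nu\colon\R^n\to\R$ is continuous and strictly
quasiconcave in $x_\nu$. Then the recalibrated problem is stable for almost
every admissible $(a,b)$.
\end{theorem}

\begin{proof}
The best responses $S_\nu$ of the original problem are single-valued.
Recalibration replaces $S_{\nu_i}$ with $(S_{\nu_i}+a_i)/b_i$ and does not
change $\xi$. Put
\[
g_i(t)=S_{\nu_i}(\xi(t))+a_i-b_it_i .
\]
This function depends only on $t_1,\dots,t_i$, and it equals $b_i$ times the
difference between the new best response and $t_i$. In particular, $g(t)=0$
whenever $\xi(t)$ is an equilibrium of the recalibrated problem. The result
follows from Propositions~\ref{prop:cross} and~\ref{prop:kakutani}.
\end{proof}

For these problems, the inclusion in~\cite[Theorem~4.1$(a)$]{CFL26} thus
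improves almost surely to convergence of the equilibrium sets, simultaneously
for all approximating sequences of problems.

\subsection{Stability of games on some common networks}

\begin{corollary}\label{cor:examples}
Let $\mathcal C$ be $\G(\D)$, or $\G^\alpha(\D)$ with $0<\alpha\le1$.
\begin{description}
\item[$(a)$] If all interactions are mutual, then $\mathcal C$ is stabilizable
if and only if every connected component with at least two players is a star
with a scalar center.
\item[$(b)$] If $\D$ is complete, then $\mathcal C$ is stabilizable if and only
if there is one player, or there are two players and one of them is scalar.
\item[$(c)$] If $\D$ is a directed ring, then $\mathcal C$ is stabilizable if
and only if some player is scalar.
\item[$(d)$] Suppose that an auctioneer chooses $d$ prices and interacts
mutually with at least two traders, who do not interact with each other. Then
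$\mathcal C$ is stabilizable if and only if $d=1$.
\end{description}
\end{corollary}

\begin{proof}
We apply Corollary~\ref{cor:main}. A mutual interaction is a cycle of length
two. So in $(a)$ a hub belongs to every edge of its component, and conversely
the center of a star lies on all of its cycles. Parts $(b)$ and $(d)$ are
special cases of $(a)$. In $(c)$ there is only one cycle.
\end{proof}

\section{Conclusions}\label{sec:5}

For concave games with continuous marginal payoffs and finite-dimensional
compact convex strategy sets, we have determined when noise can turn the outer
convergence of equilibria into full convergence. This is possible exactly when
all the feedback in each strongly connected component passes through one real
variable. The criterion is unchanged when games and perturbations are of class
$C^{1,\beta}$ for all $\beta<1$, and it is no longer needed in the class
$C^{1,1}$. Thus the genericity of stable games in the sense of Baire category,
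which holds in every dimension, has a probabilistic counterpart below Lipschitz
regularity only on special networks.

Two questions remain open. The first is whether the hub condition is also
necessary for the class $C^{1,\alpha}$ with one fixed exponent $\alpha<1$. The
second is how the criterion changes for potential games or supermodular games,
since our construction does not preserve these structures.

\end{document}
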